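# A sharp margin condition for the convexity of joint chance constraints whose rows form a Gaussian random walk

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25, 60G15

**Keywords:** Joint chance constraints, Dependent rows, Gaussian random walk, Eventual convexity, Value-at-risk

## Abstract

We study one-sided and two-sided linear joint chance constraints whose rows are partial sums of independent Gaussian vectors, as in multiperiod ruin and storage models. The copula of such rows varies with the decision. For every $B>1$ we prove that, above a probability level $p^*(B)<1$, the feasible decisions satisfying an explicit second-order cone margin condition form a convex set. A feasible decision satisfies this condition, for instance, when every expected slack is at least $B$ standard deviations of the last row. The level does not depend on the number of rows, the dimension, the means, the covariances or the bounds. For $B<1$ the statement fails already with two rows. We do not obtain a practical numerical value of $p^*(B)$.

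## 1. Introduction

This paper concerns the chance constrained linear program

$$\min\ c^\top x\quad\text{subject to}\quad \mathbb P\{D^-\le Vx\le D^+\}\ge p,\quad x\in Q. \tag{1}$$

Here $Q\subset\mathbb R^n$ is convex and $V=[v_1,\dots,v_K]^\top$ is a random matrix. Entries of $D^-$ may equal $-\infty$, and entries of $D^+$ may equal $+\infty$. We write $S(p)$ for the feasibility set, $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $\beta=\Phi^{-1}(p)$.

Kataoka [1] and van de Panne and Popp [2] showed that one Gaussian inequality defines a convex set when $p\ge1/2$. Lubin et al. [3] extended this to one two-sided row. Prékopa [4] treated several Gaussian rows whose covariance and cross-covariance matrices are all multiples of one matrix. Henrion and Strugarek [5] proved eventual convexity for independent Gaussian rows, with a threshold depending on the means and covariances. Van Ackooij and Malick [6] and Laguel et al. [7] used a radial decomposition, which gives thresholds depending on the dimension of the random vector.

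Cheng et al. [8] linked elliptical rows by a copula that is the same for all decisions. Nguyen et al. [9] allowed a Gumbel–Hougaard copula whose parameter depends on the decision and satisfies a curvature assumption. Zhang and Lisser [10] improved their thresholds. In these works the copula of $Vx$ is postulated rather than derived from a law of $V$. For multistage Gaussian models, Guigues and Henrion [11] noted that no general convexity result seemed to be available.

We take up the question behind [9], convexity under decision-dependent dependence, for the dependence that accumulation over time produces:

$$v_j=\xi_1+\dots+\xi_j,\qquad \xi_1,\dots,\xi_K\ \text{independent Gaussian vectors}.$$

Typical instances are the following.

- The cumulative loss of a fund must stay below its capital in every period.
- A reservoir or an inventory must stay between two levels while the decisions have random yields.
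- A state $z_j=\alpha_jz_{j-1}+\xi_j^\top x$, with deterministic $z_0$ and $\alpha_j>0$, must stay in a corridor. Rescaling the rows reduces this case to (1).

If $\sigma_j(x)$ is the standard deviation of $v_j^\top x$, then rows $i<j$ have correlation $\sigma_i(x)/\sigma_j(x)$. The copula therefore moves with $x$ and can be arbitrarily close to singular.

Let $b_a(x)$ be the expected slack of a bound $a$, and let $\sigma_a(x)$ be the standard deviation of its row. Our margin condition is

$$b_a(x)\,b_{a'}(x)\ge B\,\beta\,\sigma_{a'}(x)^2\quad\text{for all finite bounds }a,a'. \tag{2}$$

Every feasible decision satisfies

$$b_a(x)\ge\beta\,\sigma_a(x)\quad\text{for all }a. \tag{3}$$

Hence (2) only restricts pairs of rows whose correlation is below $B/\beta$. The contributions are as follows.

- For $B>1$ and $p\ge p^*(B)$, the feasible decisions satisfying (2) form a convex set (Theorem 1). Compared with [6,7], the level is independent of $K$ and $n$. Compared with [4], the covariances of the increments are arbitrary.
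- Compared with [8–10], the copula comes from an actual random matrix, and the means are restricted only through (2).
- The constant $1$ is critical: the statement is false for every $B<1$ (Theorem 2).
- Under simple conditions on the data, (2) is redundant and $S(p)$ itself is convex above a level independent of the horizon (Corollary 1). For centered rows, the value-at-risk of the running maximum is convex in $x$ above a universal level (Corollary 2).

Section 2 recalls the tools and rewrites the probability function in terms of Brownian motion. Section 3 proves a differential inequality for it. Section 4 contains the convexity theorem, its applications and its sharpness. Section 5 concludes.

## 2. Basic concepts and preliminary results

We use four known results.

**Proposition 1** (Prékopa [12]). *Marginals of log-concave functions, and affine images of log-concave laws, are log-concave.*

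**Proposition 2** (Borell [13]; Johnson and Rogers [14]). *There are absolute constants $c_0,C_0>0$ such that every log-concave real random variable $Y$ with $\mathbb EY^2=1$ satisfies $\mathbb Ee^{c_0|Y|}\le2$ and $\mathbb EY^4\le C_0^2$. The mean of a log-concave density lies within $\sqrt3$ standard deviations of any mode.*

**Proposition 3** (Hargé [15]). *Let $G$ be a Gaussian vector, and let $H$ have a log-concave density with respect to the law of $G$. Then $\mathbb Eg(H-\mathbb EH)\le\mathbb Eg(G-\mathbb EG)$ for every convex function $g$.*

**Proposition 4** (see [16]). *Start a Brownian motion at distance $d>0$ below the line $\alpha+\gamma t$, where $\gamma\ge0$. Its hitting time of the line has density*

$$\frac{d}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(d+\gamma t)^2}{2t}\Big),$$

*of total mass $e^{-2\gamma d}$. For $\gamma=0$, the line is hit before time $1$ with probability $2\bar\Phi(d)$. A Brownian bridge from $0$ to $z$ of duration $s$ reaches a level $\alpha>\max(0,z)$ with probability $e^{-2\alpha(\alpha-z)/s}$.*

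### 2.1. Reformulation of the probability function

**Assumption 1.** $v_j=\xi_1+\dots+\xi_j$, where the $\xi_j$ are independent Gaussian vectors with arbitrary means and positive semidefinite covariance matrices $\Sigma_j$.

Let $\mu_j=\mathbb Ev_j$. Let $I^+$ and $I^-$ index the finite upper and lower bounds, and suppose that $I=I^+\cup I^-$ is nonempty. For a bound $a\in I^\pm$ on row $j$, put

$$\varepsilon_a=\pm1,\qquad b_a(x)=\varepsilon_a(D_j^\pm-\mu_j^\top x),\qquad \sigma_a=\sigma_j .$$

Let $q(x)=1-\mathbb P\{D^-\le Vx\le D^+\}$ be the violation probability.

**Definition 1.** For $r>0$, the *margin set* is

$$\mathcal M(r)=\{x:\ b_a(x)\ge0,\ \ b_a(x)b_{a'}(x)\ge r\,\sigma_{a'}(x)^2\ \text{ for all }a,a'\in I\}.$$

A point $x$ is *regular* if all $b_a(x)>0$ and $0<\sigma_1(x)<\dots<\sigma_K(x)$.

The set $\mathcal M(r)$ is convex, because each $\sigma_a$ is a seminorm and the geometric mean is concave. Near a regular point, $1-q$ is the probability of a nonempty rectangle under a nondegenerate Gaussian law, so $q$ is smooth there.

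Fix a regular point $x$ and a direction $y$. Put $t_0=0$, $t_j=\sigma_j(x)^2$, $t_a=\sigma_a(x)^2$ and $b_a=b_a(x)$. We may write $(v_j-\mu_j)^\top x=W_{t_j}$ for a standard Brownian motion $W$. Define

$$\lambda(t)=\frac{x^\top\Sigma_jy}{x^\top\Sigma_jx}\quad\text{for }t_{j-1}<t\le t_j,\qquad \lambda(t)=0\quad\text{for }t>t_K .$$

By Gaussian regression, constraint $a$ at the decision $x+uy$ reads

$$X_a+uY_a\le b_a,\qquad X_a=\varepsilon_aW_{t_a},\qquad Y_a=\varepsilon_a\int_0^{t_a}\lambda\,dW+\zeta_a ,$$

where $(\zeta_a)$ is a Gaussian vector independent of $W$, possibly constant. We write $q'$ and $q''$ for the derivatives of $u\mapsto q(x+uy)$ at $u=0$.

Let $\mathcal C$ be the event that $X_a\le b_a$ for all $a$. Define $\langle F\rangle_a$ as the density of $X_a$ at $b_a$ multiplied by $\mathbb E[F\mathbf 1_{\mathcal C}\mid X_a=b_a]$. Define $\langle F\rangle_{aa'}$ in the same way from the pair $(X_a,X_{a'})$, with the value $0$ if $a$ and $a'$ bound the same row. Finally, set

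$$U=W_1,\quad h_a=\min(t_a,1),\quad \Lambda=\int_0^1\lambda,\quad \omega=\int_0^1(\lambda-\Lambda)^2,\quad d_a=\int_0^{h_a}(\lambda-\Lambda).$$

A bound is *early* if $t_a<1$ and *late* otherwise. For late bounds $d_a=0$, and for early bounds $d_a^2\le h_a\omega$.

**Lemma 1.** *We have $q'=\sum_a\langle Y_a\rangle_a$ and*

$$q''+2\Lambda q'=\sum_a\frac{\langle\varepsilon_aUY_a^2-2d_aY_a\rangle_a}{h_a}+\sum_{\{a,a'\}}\varepsilon_a\varepsilon_{a'}h_ah_{a'}\Big\langle\Big(\frac{\varepsilon_aY_a}{h_a}-\frac{\varepsilon_{a'}Y_{a'}}{h_{a'}}\Big)^2\Big\rangle_{aa'}. \tag{4}$$

**Proof.** See Appendix A. □

Differentiation formulas in terms of faces are classical [12,17]. Formula (4) adds an integration by parts along the path $\min(t,1)$. This path moves all late rows by the same amount, which is why their cross terms combine into a multiple of $q'$.

In (4), pairs of bounds on the same side contribute nonnegative terms. For opposite sides we use $(u-v)^2\le2u^2+2v^2$ and $h_a\le1$. This gives

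$$q''+2\Lambda q'\ge\sum_a\frac{T_a}{h_a},\qquad T_a=\langle\varepsilon_aUY_a^2-2d_aY_a\rangle_a-2\sum_{a':\,\varepsilon_{a'}=-\varepsilon_a}\langle Y_a^2\rangle_{aa'}. \tag{5}$$

### 2.2. The mean of a pinned path

**Definition 2.** A *pinned law* is the law of $W$ conditioned on $W_s=z$ and on finitely many upper bounds at other times. An *affine variable* is a linear combination of finitely many values of $W$, plus a Gaussian variable (possibly constant) independent of $W$.

Under a pinned law, affine variables are log-concave by Proposition 1. Conditioning a Gaussian vector on one coordinate reduces its covariance. Proposition 3 therefore shows that finitely many values of $W-\mathbb EW$ are dominated in the convex order by those of a standard Brownian motion. In particular $\operatorname{Var}W_t\le t$, and the Cauchy–Schwarz inequality and Proposition 2 give

$$\big|\mathbb E[(W_t-\mathbb EW_t)Y^2]\big|\le C_0\sqrt t\;\mathbb EY^2\quad\text{for every affine }Y. \tag{6}$$

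Fix $\kappa>1$, and put $\eta=(\kappa-1)/2$ and $A=\eta\beta$.

**Assumption 2.** The point $x$ is regular, and for all $a\in I$,

$$b_a\ge\kappa\beta,\qquad b_a>A+\kappa t_a .$$

For $a\in I^+$, let $\mathbb P_a$ be the pinned law obtained by conditioning on $W_{t_a}=b_a$ and on the other *upper* bounds. Let $m_a$ be the density of $X_a$ at $b_a$, multiplied by the conditional probability of those other bounds given $X_a=b_a$. For $a\in I^-$, use the lower bounds in the same way. The symmetry $W\mapsto-W$ transfers every estimate below from $I^+$ to $I^-$.

**Lemma 2.** *Let $\tau$ be the hitting time of the line $\alpha+\gamma t$, $\gamma\ge0$, by a Brownian motion started at $z<\alpha$. Let $s\in(0,\infty]$, let $w\ge0$ be bounded and measurable, and put $k(z)=\mathbb E_z[w(\tau);\tau<s]$. Then*

$$k'(z)\ge\Big(\gamma+\frac{\alpha-z}{s}-\frac1{\alpha-z}\Big)k(z).$$

**Proof.** Put $d=\alpha-z$. The density in Proposition 4 has logarithmic derivative $\gamma+d/t-1/d$ with respect to $z$. Integrate against $w(t)$ over $t<s$. □

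**Lemma 3.** *(i) Consider a law pinned at $W_s=z$. Suppose that a line $\alpha+\gamma t$, with $\alpha>0$ and $\gamma\ge0$, passes strictly below $(s,z)$ and below all bounds before time $s$. Then*

$$\mathbb EW_t\ge t\Big(\gamma+\frac\alpha s-\frac1\alpha\Big)\quad\text{for }0<t\le s .$$

*(ii) Under Assumption 2, if $a\in I^+$ and $t>t_a$, then $\mathbb E_aW_t\ge A-5\max(1,\sqrt t)$.*

**Proof.** See Appendix B. □

## 3. A differential inequality for the probability function

The goal of this section is Lemma 7, which gives $q''+2\Lambda q'\ge0$. Assumptions 1 and 2 hold throughout. The phrase "for large $\beta$" and the symbol $o(1)$ refer to $\beta\to\infty$, with thresholds and rates that **depend only on $\kappa$**.

The first estimate holds for each bound separately, however small its weight $m_a$ is.

**Lemma 4.** *For $a\in I^+$ and every affine $Y$,*

$$\mathbb E_a[UY^2]\ge(\kappa-1-o(1))\,\mathbb E_aY^2 .$$

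**Proof.** Put $s=\sqrt A$, and take $\beta$ so large that $s>1$.

**Case 1:** $t_a\le s$. If $t_a<1$, Lemma 3(ii) gives $\mathbb E_aU\ge A-5$. If $1\le t_a\le s$, Lemma 3(i) with the line $A+\kappa t$ gives $\mathbb E_aU\ge\sqrt A$. In both situations (6) proves the claim for large $\beta$.

**Case 2:** $t_a>s$. Condition on $\mathcal G=\sigma(W_t:t\ge s)$ and write $z=W_s$. The path on $[0,s]$ is then pinned at $(s,z)$, and $Y$ is still affine.

If $z>A/2$, apply Lemma 3(i) with the horizontal line at height $A/2$. Together with (6), it yields for large $\beta$

$$\mathbb E_a[UY^2\mid\mathcal G]\ge\Big(\frac{\sqrt A}2-\frac2A-C_0\Big)\mathbb E_a[Y^2\mid\mathcal G]\ge\kappa\,\mathbb E_a[Y^2\mid\mathcal G]. \tag{7}$$

If $z\le A/2$, let $\mathbb E^0$ refer to the unconstrained bridge from $0$ to $z$. Under this law, $Y$ and $G=U-z/s$ are jointly Gaussian, and $G$ is centered with variance at most $1$. Hence

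$$|\mathbb E^0[GY^2]|=2\,|\mathbb E^0Y|\,|\operatorname{Cov}^0(G,Y)|\le\mathbb E^0Y^2 .$$

The bridge violates an upper bound with probability at most $e^{-2A(A-z)/s}\le e^{-A^{3/2}}$. By Hölder's inequality, removing this event changes both $\mathbb E^0[GY^2]$ and $\mathbb E^0Y^2$ by $o(1)\,\mathbb E^0Y^2$, uniformly in $z$. Therefore

$$\mathbb E_a[UY^2\mid\mathcal G]\ge\Big(\frac zs-1-o(1)\Big)\mathbb E_a[Y^2\mid\mathcal G]. \tag{8}$$

Combining (7) and (8),

$$\mathbb E_a[UY^2]\ge(\kappa-1-o(1))\,\mathbb E_aY^2-\mathbb E_a\big[(\kappa-W_s/s)_+\,Y^2\big].$$

By Lemma 3(i), $W_s/s$ has mean at least $\kappa-1/A$, and its variance is at most $1/s$. So $(\kappa-W_s/s)_+$ has $L^2$ norm at most $1/A+s^{-1/2}$. By Cauchy–Schwarz and Proposition 2, the last expectation is $o(1)\,\mathbb E_aY^2$. □

Next we show that bounds on the opposite side have a negligible effect.

**Lemma 5.** *For large $\beta$ and every $a\in I$,*

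$$T_a\ge m_a\Big(\eta\,\mathbb E_aY_a^2-2|d_a|\,(\mathbb E_aY_a^2)^{1/2}\Big).$$

**Proof.** Let $a\in I^+$, and let $L=\max_{a'\in I^-}(X_{a'}-b_{a'})$, with $L=-\infty$ if $I^-$ is empty. By the definitions,

$$T_a=m_a\Big(\mathbb E_a[UY_a^2-2d_aY_a;\,L\le0]-2H'(0)\Big),\qquad H(r)=\mathbb E_a[Y_a^2;\,L\le r].$$

The term containing $d_a$ is bounded by Cauchy–Schwarz. Since $\eta<\kappa-1$, it remains to show that

$$\mathbb E_a[UY^2;L\le0]\ge\kappa-1-o(1),\qquad H'(0)=o(1), \tag{9}$$

where $Y$ replaces $Y_a$ and is normalized by $\mathbb E_aY^2=1$. The case $\mathbb E_aY_a^2=0$ is trivial.

For large $\beta$, Lemma 3 gives $\mathbb E_aW_t\ge-5-5\sqrt t\ge-18-t/2$ for all $t$. Since $b_{a'}>A+t_{a'}$,

$$(L+A)_+\le18+\max_j\big(\mathbb E_aW_{t_j}-W_{t_j}-t_j/2\big)_+ .$$

The supremum of $W_t-t/2$ for a standard Brownian motion has mean $1$, by Proposition 4. Convex order domination therefore gives $\mathbb E_a(L+A)_+\le19$, and so

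$$\mathbb P_a(L>-A/2)\le38/A. \tag{10}$$

Write $U=\mathbb E_aU+(U-\mathbb E_aU)$. Hölder's inequality, (10) and the fourth moment bounds on $Y$ and $U-\mathbb E_aU$ give

$$|\mathbb E_a[UY^2;L>0]|\le o(1)\,(1+|\mathbb E_aU|).$$

By (6) and Lemma 4, $|\mathbb E_aU|\le\mathbb E_a[UY^2]+C_0$. Thus $\mathbb E_a[UY^2;L\le0]\ge(1-o(1))\,\mathbb E_a[UY^2]-o(1)$, and Lemma 4 proves the first half of (9).

For the second half, put $H_\pm(r)=\mathbb E_a[e^{\pm c_0Y};L\le r]$. These functions are log-concave by Proposition 1, and at most $2$ by Proposition 2. For large $\beta$, (10) and Cauchy–Schwarz give

$$\tfrac14\le\mathbb P_a(L\le-A/2)^2\le H_\pm(-A/2)\,\mathbb E_ae^{\mp c_0Y}\le2H_\pm(-A/2).$$

By log-concavity,

$$H_\pm'(0)\le H_\pm(0)\,\frac2A\log\frac{H_\pm(0)}{H_\pm(-A/2)}\le\frac{4\log16}A .$$

Finally, $c_0^2Y^2\le e^{c_0Y}+e^{-c_0Y}$ implies $c_0^2H'(0)\le H_+'(0)+H_-'(0)=o(1)$. □

By Lemma 5, only early bounds can contribute negatively to (5). The next lemma weighs them against the late bounds.

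**Lemma 6.** *For large $\beta$,*

$$\sum_{a\ \mathrm{early}}m_a\le8\bar\Phi(\kappa\beta-1),\qquad \sum_{a\ \mathrm{late}}m_a\mathbb E_aY_a^2\ge\frac\omega{12}\Big(q(x)-4\bar\Phi(\kappa\beta)-2\varphi(\kappa\beta-1)\Big).$$

**Proof.** Let $\pi(z)$ be the probability that a Brownian motion started at $z$ respects all early upper bounds. Dropping the late bounds increases each $m_a$, so the sum of $m_a$ over early upper bounds is at most $-\pi'(0)$. The function $\pi$ is log-concave, and $1-\pi(1)\le2\bar\Phi(\kappa\beta-1)$. Hence

$$-\pi'(0)\le-\log\pi(1)\le4\bar\Phi(\kappa\beta-1).$$

Adding the lower bounds proves the first inequality.

For the second, let $R$ be the minimum of $b_a-(W_{t_a}-W_1)$ over late upper bounds. If there are none, put $R=\infty$. The late upper bounds hold exactly when $U\le R$. The bridge $(W_t-tU)_{t\le1}$, the variable $U$, and the increments after time $1$ are independent. Integrating out $U$ gives

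$$\sum_{a\in I^+\ \mathrm{late}}m_a\mathbb E_aY_a^2=\mathbb E\big[\varphi(R)\,Y_J^2\,\mathbf 1_{\mathcal E}\big].$$

Here $J$ is the almost surely unique minimizer, $\mathcal E$ is the event that the early upper bounds hold, and $Y_J$ and $\mathcal E$ are evaluated at $U=R$.

Condition on the increments after time $1$ and on $(\zeta_a)$. Then $Y_J$ is a constant plus $\int_0^1(\lambda-\Lambda)\,dW$. This integral is a function of the bridge and has law $N(0,\omega)$. So $|Y_J|\ge\sqrt\omega/2$ with conditional probability at least $3/5$. If $R\le\kappa\beta-1$, then $\mathcal E$ fails with conditional probability at most $e^{-2\kappa\beta}\le1/4$. Since $\frac14(\frac35-\frac14)\ge\frac1{12}$,

$$\mathbb E\big[\varphi(R)Y_J^2\mathbf 1_{\mathcal E}\big]\ge\frac\omega{12}\big(\mathbb E\varphi(R)-\varphi(\kappa\beta-1)\big).$$

The probability of violating a late upper bound when starting from $z$ is $k(z)=\mathbb E\bar\Phi(R-z)$. A violating path must first hit the line $A+\kappa t$. By the strong Markov property, Lemma 2 applies with $s=\infty$, and

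$$\mathbb E\varphi(R)=k'(0)\ge(\kappa-1/A)\,k(0)\ge k(0).$$

Add the same estimate for the lower bounds. The two late violation probabilities sum to at least $q(x)-4\bar\Phi(\kappa\beta)$, because $4\bar\Phi(\kappa\beta)$ bounds the probability of an early violation. □

**Lemma 7.** *There is $\beta^*(\kappa)>0$ with the following property. If $\beta\ge\beta^*(\kappa)$, Assumptions 1 and 2 hold, and $q(x)\ge\bar\Phi(\beta)$, then $q''+2\Lambda q'\ge0$ in every direction $y$.*

**Proof.** For a late bound, Lemma 5 gives $T_a/h_a\ge\eta\,m_a\mathbb E_aY_a^2$. For an early bound, completing the square gives

$$\frac{T_a}{h_a}\ge-\frac{m_ad_a^2}{\eta h_a}\ge-\frac{m_a\omega}{\eta}.$$

By (5) and Lemma 6,

$$q''+2\Lambda q'\ge\omega\Big[\frac\eta{12}\big(\bar\Phi(\beta)-4\bar\Phi(\kappa\beta)-2\varphi(\kappa\beta-1)\big)-\frac8\eta\bar\Phi(\kappa\beta-1)\Big].$$

Since $\kappa>1$, the bracket is positive for large $\beta$. □

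## 4. Convexity of the feasibility set $S(p)$

**Theorem 1.** *For every $B>1$ there is $p^*(B)\in(1/2,1)$, depending only on $B$, with the following property. If Assumption 1 holds and $p^*(B)\le p<1$, then*

$$S(p)\cap\mathcal M\big(B\,\Phi^{-1}(p)\big)$$

*is convex.*

**Proof.** Put $\kappa=B^{1/3}$, $p^*(B)=\Phi(\beta^*(\kappa))$ and $r=B\beta$. Let $x_0,x_1\in\mathcal M(r)$, $y=x_1-x_0$ and $g(u)=q(x_0+uy)$. It suffices to prove

$$g(u)\le\max\{g(0),\,g(1),\,1-p\}\quad\text{for }0\le u\le1. \tag{11}$$

Suppose first that every point of the segment is regular. Take a point $x$ of the segment with $q(x)>1-p$. Multiplying $V$ and $D^\pm$ by a positive constant changes neither $q$, nor $\mathcal M(r)$, nor the values taken by $\lambda$. We may therefore assume that $\min_ab_a(x)=\kappa\beta$.

Since $x\in\mathcal M(\kappa^3\beta)$, we then have $b_a\ge\kappa^2t_a$ for all $a$. Averaging the two lower bounds on $b_a$ gives

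$$b_a\ge\Big(1-\frac1\kappa\Big)\kappa\beta+\frac1\kappa\,\kappa^2t_a=2A+\kappa t_a .$$

So Assumption 2 holds and Lemma 7 applies. Moreover $|\Lambda|\le\max_j|x^\top\Sigma_jy|/x^\top\Sigma_jx$, which is bounded on the segment. Hence there is a constant $C$ such that

$$g''\ge-C|g'|\quad\text{wherever }g>1-p. \tag{12}$$

If (11) failed, then for small $\delta>0$ the function $g(u)+\delta e^{(C+1)u}$ would attain its maximum at an interior point where $g>1-p$. At that point,

$$g'=-\delta(C+1)e^{(C+1)u},\qquad g''\le-\delta(C+1)^2e^{(C+1)u}<-C|g'| .$$

This contradicts (12).

In the general case, add to each increment $\xi_j^\top x$ an independent $N(0,\delta^2)$ variable. This fits Assumption 1 through an extra coordinate fixed at $1$. Also move every finite bound outward by $\sqrt\delta$. The whole segment becomes regular. For $\delta\le1/(rK)$ it stays in the margin set, because

$$(b_a+\sqrt\delta)(b_{a'}+\sqrt\delta)\ge r\sigma_{a'}^2+\delta\ge r(\sigma_{a'}^2+K\delta^2).$$

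As $\delta\to0$, the indicator of the perturbed constraints converges almost surely to that of the original ones. So (11) passes to the limit. □

**Remark 1.** Theorem 1 extends to continuous monitoring, over a finite or infinite horizon. Let $v(t)$ be a continuous Gaussian process with independent increments and $v(0)$ deterministic. Let the bounds be continuous, and impose the margin condition for all pairs of times. The probability of respecting the bounds is the infimum of the corresponding probabilities over finite grids. The resulting set is thus an intersection of convex sets given by Theorem 1.

### 4.1. Models in which the margin condition is redundant

**Corollary 1.** *Let Assumption 1 hold, let $B>1$, and let $p^*(B)\le p<1$. Then $S(p)$ is convex in each of the following cases.*

1. *$b_a(x)\ge B\sigma_K(x)$ for all $a\in I$ and $x\in Q$.*
2. *$\sigma_1\ge\rho\,\sigma_K$ on $Q$ for some $\rho>0$, and $\beta\ge B/\rho$.*
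3. *There are no lower bounds, and $0<D_K^+<\infty$. For some $\delta>0$ and $\theta\ge0$ we have $D_j^+\ge\delta D_K^+$ and $|\mu_j^\top x|\le\theta\sigma_K(x)$ for all $j$ and $x\in Q$. Moreover $\beta\ge\theta+(B+\theta)/\delta$.*
4. *Every row has a finite bound, and $\beta\ge4B\Gamma^3$ for some $\Gamma\ge1$. For each $x\in Q$ there are $s,d,w\ge0$ such that, for every row $j$ and every finite bound $a$ on it,*
$$js^2\le\sigma_j(x)^2\le\Gamma js^2,\qquad w+jd\le b_a(x)\le\Gamma(w+jd).$$

**Proof.** We show that each $x\in S(p)$ lies in $\mathcal M(B\beta)$.

In case 1, multiply $b_a\ge B\sigma_K\ge B\sigma_{a'}$ by (3) for $a'$. In case 2, (3) gives $b_a\ge\beta\rho\sigma_K\ge B\sigma_K$, and we conclude as in case 1. In case 3, (3) gives $D_K^+\ge(\beta-\theta)\sigma_K$. Hence $b_a\ge(\delta(\beta-\theta)-\theta)\sigma_K\ge B\sigma_K$, and we conclude in the same way.

In case 4, (3) gives $(w+kd)^2/k\ge\beta^2s^2/\Gamma^2$ for every $k\le K$. Let $a'$ bound row $j$. Take $k=j$ if $jd\le w$, and $k=\lfloor w/d\rfloor+1\le j$ otherwise. In both situations,

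$$\frac{(w+kd)^2}k\le\frac{4(w+d)(w+jd)}j .$$

Therefore $b_ab_{a'}\ge(w+d)(w+jd)\ge\beta^2\sigma_j^2/(4\Gamma^3)\ge B\beta\sigma_j^2$. □

Case 4 is the ruin model with initial capital $w$, expected gain $d$ per period, and comparable periods. Its threshold does not depend on the horizon, although the ratio of mean to standard deviation may grow like $\sqrt K$.

The smallest capital that prevents ruin with probability $p$ is the value-at-risk of the running maximum,

$$\varrho(x)=\min\Big\{z:\ \mathbb P\big\{\max_jv_j^\top x\le z\big\}\ge p\Big\}.$$

**Corollary 2.** *Let Assumption 1 hold. Suppose that $(\mu_j-\mu_K)^\top x\le\theta\sigma_K(x)$ for all $j$ and $x\in Q$. If $\max\{p^*(2),\Phi(\theta+2)\}\le p<1$, then $\varrho$ is convex on $Q$. In particular, for centered rows $\varrho$ is subadditive on $\mathbb R^n$ above a universal level.*

**Proof.** The epigraph of $\varrho$ over $Q$ is a feasibility set of type (1) in the variable $(x,z)$, where $z$ has the deterministic coefficient $-1$ in $\xi_1$. On this set, (3) gives

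$$z-\mu_j^\top x\ge z-\mu_K^\top x-\theta\sigma_K\ge(\beta-\theta)\sigma_K\ge2\sigma_K .$$

As in case 1 of Corollary 1, the epigraph lies in $\mathcal M(2\beta)$, so it is convex. For centered rows, take $\theta=0$ and $Q=\mathbb R^n$, and use the positive homogeneity of $\varrho$. □

### 4.2. Sharpness of the margin

Let $g_1,g_2$ be independent standard normal variables. Consider the constraints

$$x_1g_1\le x_3,\qquad x_1g_1+x_2g_2\le x_4,\qquad x\in Q=\mathbb R^4. \tag{13}$$

They satisfy Assumption 1 with $\xi_1=(g_1,0,-1,0)^\top$, $\xi_2=(0,g_2,1,-1)^\top$ and $D^+=0$. The slacks are $b_1=x_3$ and $b_2=x_4$.

**Theorem 2.** *Let $0<B<1$. For model (13) and all $p$ sufficiently close to $1$, neither $S(p)\cap\mathcal M(B\beta)$ nor $\{x\in S(p):\min(b_1,b_2)\ge B\sigma_2\}$ is convex.*

**Proof.** Fix $B<B'<m<1$ and put $\gamma=m/B'>1$. Choose

$$x_1=1,\qquad t_2=\sigma_2^2=(\beta/B')^2,\qquad b_2=mt_2=\gamma\beta\sigma_2 .$$

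For large $\beta$, we have $q>\bar\Phi(\beta)$ at $b_1=\beta$ and $q<\bar\Phi(\beta)$ at $b_1=\beta+1$. Choose $b_1$ between these values so that $q=1-p$. Then $b_2>b_1>B\sigma_2$.

Take $y=(0,\,x_2,\,y_3,\,b_2-m-1)$. Then $\Lambda=d_1=d_2=0$ and $h_1=h_2=1$. Also $Y_1=-y_3$, and $Y_2=m+1-U$ on $\{W_{t_2}=b_2\}$. Given $W_{t_2}=b_2$, the variable $U$ has law $N(m,1-1/t_2)$.

Let $f=\varphi(\gamma\beta)/\sigma_2$, and let $G$ be standard normal. As $\beta\to\infty$,

$$\langle Y_2\rangle_2=f\,(1+o(1)),\qquad \langle UY_2^2\rangle_2=f\,\big(\mathbb E[(m+G)(1-G)^2]+o(1)\big)=f\,(2m-2+o(1)).$$

Choose $Y_1=-\langle Y_2\rangle_2/\langle1\rangle_1$, so that $q'=0$. Since $\langle1\rangle_1\ge\varphi(\beta+1)/2$ and $\gamma>1$, we have $Y_1=o(1)$ and

$$\langle UY_1^2\rangle_1=b_1\langle Y_2\rangle_2^2/\langle1\rangle_1=o(f).$$

The term $\langle(Y_1-Y_2)^2\rangle_{12}$ equals $f\cdot O(\beta^2)$ times the $N(m,1-1/t_2)$ density at $b_1$. It is therefore also $o(f)$. By Lemma 1,

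$$q''=f\,(2m-2+o(1))<0 .$$

For small $u>0$, the points $x\pm uy$ thus satisfy $q<1-p$ and $\min(b_1,b_2)>B\sigma_2$. Now decrease the third coordinate of both points slightly. They keep these properties, so by (3) they belong to both sets in the statement. Their midpoint has $q>1-p$. □

**Remark 2.** The dependence between the rows is essential to Theorem 1. For the independent constraints $x_1g_1\le x_3$ and $x_2g_2\le x_4$, let $\Phi(z)^2=p$ and $\psi=\log\Phi$. Move from $(1,1,z,z)$ in the direction $(1,-1,z-w,w-z)$. The logarithm of the probability equals

$$\log p+u^2\big(2\psi'(z)w+\psi''(z)w^2\big)+O(u^3),$$

which has a strict local minimum at $u=0$ for small $w>0$. The perturbation used above then gives nonconvexity at every level, near a point whose slacks exceed $\beta$ standard deviations.

## 5. Conclusion

For rows that form a Gaussian random walk, the margin condition (2) with $B>1$ gives convexity above a level that depends on $B$ alone. The result covers two-sided bounds and any number of periods, and it fails for every $B<1$.

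Three questions remain open. The first is the boundary case $B=1$. The second is a practical value of $p^*(B)$: our estimates are effective but wasteful, and they do not certify levels such as $0.95$. The third is whether, for centered rows with arbitrary bounds, the margin condition can be dropped at a level independent of the horizon.

## Appendix A. Proof of Lemma 1

Let $\psi$ be a smooth probability density supported in $[-\delta,\delta]$, and let $\chi(z)=\int_z^\infty\psi$. Put

$$1-q_\delta(u)=\mathbb E\prod_a\chi(X_a+uY_a-b_a).$$

The function $q_\delta$ is an average of violation probabilities over bounds within $\delta$ of $(b_a)$. These probabilities are smooth jointly in $u$ and the bounds. Hence $q_\delta'(0)\to q'$ and $q_\delta''(0)\to q''$ as $\delta\to0$.

Write $\psi_a=\psi(X_a-b_a)$. Let $\Pi_a$ and $\Pi_{aa'}$ be the products of the factors $\chi$ at $u=0$ with the indicated indices omitted. Then $q_\delta'(0)=\sum_a\mathbb E[Y_a\psi_a\Pi_a]$ and

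$$q_\delta''(0)=\sum_a\mathbb E[Y_a^2\psi_a'\Pi_a]-\sum_{a\ne a'}\mathbb E[Y_aY_{a'}\psi_a\psi_{a'}\Pi_{aa'}]. \tag{A.1}$$

Let $\partial$ denote differentiation along the shift of $W$ by $\min(t,1)$. Then

$$\partial X_a=\varepsilon_ah_a,\qquad \partial Y_a=\varepsilon_a(d_a+\Lambda h_a).$$

Gaussian integration by parts gives $\mathbb E[\partial F]=\mathbb E[UF]$. With $F=Y_a^2\psi_a\Pi_a$, this becomes

$$\mathbb E[Y_a^2\psi_a'\Pi_a]=\mathbb E\Big[\Big(\frac{\varepsilon_aUY_a^2-2d_aY_a}{h_a}-2\Lambda Y_a\Big)\psi_a\Pi_a\Big]+\sum_{a'\ne a}\frac{\varepsilon_{a'}h_{a'}}{\varepsilon_ah_a}\,\mathbb E[Y_a^2\psi_a\psi_{a'}\Pi_{aa'}].$$

Substitute this in (A.1), group the terms of each unordered pair into a square, and let $\delta\to0$. The expectations converge to the integrals $\langle\cdot\rangle_a$ and $\langle\cdot\rangle_{aa'}$, because the values of $W$ at distinct times have a nondegenerate Gaussian density. For two bounds on the same row, $\psi_a\psi_{a'}=0$ once $\delta<\min_ab_a$. This proves both formulas. □

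## Appendix B. Proof of Lemma 3

(i) By the Markov property, bounds after time $s$ play no role. For a Brownian motion started at $w$, let $k(w)$ be the density of $W_s$ at $z$ on the event that the earlier bounds hold.

A path ending at $z$ hits the line before time $s$, and it violates no bound before doing so. By the strong Markov property, $k$ has the form required in Lemma 2. The weight is bounded because $z$ lies strictly above the line. Hence

$$k'(0)/k(0)\ge\gamma+\alpha/s-1/\alpha .$$

Now let $w>0$, and subtract the function $t'\mapsto w(1-t'/t)_+$ from a path started at $w$. This lowers the path and leaves $W_s$ unchanged. It produces a Brownian motion from $0$ with drift $w/t$ on $[0,t]$. The Cameron–Martin formula gives

$$k(w)\le k(0)\,\mathbb E\exp\Big(\frac{wW_t}t-\frac{w^2}{2t}\Big),$$

where the expectation is under the pinned law. Letting $w\downarrow0$ yields $k'(0)/k(0)\le\mathbb EW_t/t$, which proves (i).

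(ii) Put $r=\max(1,\sqrt t)$. Under $\mathbb P_a$, the log-concave density of $W_t$ is proportional to $k(z)u(z)$. Here $k(z)$ is the transition density from $(t_a,b_a)$ to $(t,z)$ on the event that the upper bounds strictly between these times hold. The factor $u(z)$ is the probability of respecting the upper bounds from time $t$ on, given $W_t=z$.

Reverse time, and apply Lemma 2 as in (i) with the horizontal line at height $A$. Since $t-t_a\le r^2$,

$$(\log k)'(z)\ge\frac{A-z}{r^2}-\frac1{A-z}\quad\text{for }z<A .$$

Integrating gives $\log k(A-r)-\log k(A-3r)\ge4-\log3$. By Proposition 4 and Assumption 2, $u(A-r)\ge1-e^{-2}$, while $u\le1$. So the density is larger at $A-r$ than at $A-3r$, and its modes are at least $A-3r$.

Its variance is at most $r^2$. Proposition 2 now gives $\mathbb E_aW_t\ge A-3r-\sqrt3\,r\ge A-5r$. □
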